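# Bitcoin Confirmation Times in Heavy Traffic under Difficulty Retargeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bitcoin users who pay a low fee can wait a long time for confirmation. This wait has been modelled as a time to ruin in the Cramér–Lundberg model and approximated, in heavy traffic, by an inverse Gaussian law. All randomness in that approximation comes from Poisson block arrivals. Bitcoin, however, corrects its block rate every $L=2016$ blocks. We determine what this feedback does to confirmation times, assuming a constant hash rate, a constant inflow of transactions and no cap on the corrections. For fixed $L$ the heavy-traffic limit is again inverse Gaussian, but for Bitcoin's parameters the underlying Brownian variance is about 500 times smaller. As $L\to\infty$, we prove a Gaussian approximation that is uniform over all backlogs, all loads up to capacity and all deadlines of at least $L$ blocks. Between the two inverse Gaussian regimes we find Gompertz laws and exponential functionals of Brownian motion. We also obtain the asymptotics of the steady-state mean confirmation time, measured in blocks, throughout the joint limit of large $L$ and heavy traffic. As spare capacity shrinks, retargeting first lengthens this mean and then shortens it, and the last transition is given by the trigamma function.

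## 1 Introduction

A Bitcoin user who is in no hurry can save money by attaching a low fee to a transaction. The transaction then waits in the mempool, the pool of pending transactions, until all better-paying ones have been placed in blocks. To choose the fee well, the user needs the distribution of this *confirmation time*.

Gündlach et al. (2024) model the weight ahead of the transaction by a Cramér–Lundberg (CL) process, which grows linearly and drops by one unit whenever a block is found. They derive this process from a batch-service queue, obtain a Brownian motion (BM) in heavy traffic, and select fees with the resulting inverse Gaussian (IG) law. In their limits the noise from transaction arrivals and block packing disappears. Only the Poisson noise of the blocks is left.

This is exactly the noise that Bitcoin regulates. After every *epoch* of $L=2016$ blocks, the mining difficulty is *retargeted*, so that a fast epoch tends to be followed by a slow one. In heavy traffic a transaction waits through many such corrections. We therefore ask what the heavy-traffic law of the confirmation time becomes when retargeting is included.

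We keep the hash rate and the inflow constant and ignore the protocol's cap on a single correction. Confirmation times are counted in blocks, and $\delta$ denotes the spare capacity. Our answer has three parts.

**A replacement for the Brownian approximation.** For a transaction sent at the start of an epoch with correctly set difficulty, we approximate the confirmation time by a passage time of an explicit Gaussian process. The error vanishes as $L\to\infty$, uniformly in the backlog, in loads up to capacity and in deadlines of at least one epoch.

**New limit laws.** In the same setting, when $\delta\ll L^{-1/2}$, a wait of many epochs behaves like the lifetime of a slow BM that is killed at an explicit rate. This yields exponential and Gompertz laws, a family built from geometric BM, and finally a second IG law with far smaller variance.

**The mean confirmation time.** In steady state, as $L\to\infty$ and $\delta\to0$, the CL value $1/(2\delta^2)$ remains correct for $\delta\gg L^{-1/2}$. At $\delta=\theta L^{-1/2}$ with $\theta$ large and fixed, the true mean is larger. For $\delta\ll L^{-1/2}$ it is of smaller order, and one trigamma formula covers this whole range.

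The remainder of this section places these results in the literature and outlines the paper.

### 1.1 Relation to the established literature

The CL description is due to Koops (2018) and was developed by Gündlach et al. (2021, 2024). Stoepker et al. (2021) studied its robustness to small changes in the assumptions. Batch-service models include those of Kasahara and Kawahara (2019), Malakhov et al. (2023) and Seo and Kim (2026). The CL and batch-service models both take the times between blocks to be independent.

Retargeting has been studied separately. Rosenfeld (2017) wrote epoch durations as ratios of Erlang variables and observed that consecutive epochs almost cancel in the variance of a distant block time. That observation is our starting point. Fullmer and Morse (2018) derived the marginal law of the time between blocks, and Bowden et al. (2018) compared block-arrival models with data. A confirmation time depends on the running maximum of the block process, which these results do not describe. We know of no earlier limit theorem for it under retargeting.

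### 1.2 Beyond Bitcoin confirmation times

The block process turns out to be a slow random walk plus a large stationary perturbation. Maxima of perturbed random walks were studied by Araman and Glynn (2005), queues with scheduled traffic by Araman et al. (2021), and records under a linear trend by Ballerini and Resnick (1985). Here the walk and the perturbation are built from the same variables, and their relative size changes with $L$. Where they balance, we meet the stationary law of the generalised Brownian queue of O'Connell and Yor (2001).

Our comparison of maxima uses the interpolation method of Chatterjee (2005), as adapted to Gaussian functionals by Koike (2019). The constant $8/3$ below is a Piterbarg constant (Piterbarg, 1996), which we derive directly.

### 1.3 Paper overview

Section 2 introduces the model and treats fixed $L$. Section 3 states the main results. Sections 4 and 5 contain the corresponding proofs, apart from one expansion proved in Appendix A. Section 6 evaluates the formulas for Bitcoin, and Section 7 concludes.

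## 2 The CL model with retargeting

Fix a fee. Scale the block size and the target time between blocks to 1. Let $y\ge0$ be the initial weight of transactions with a higher fee, and $c>0$ their rate of inflow. If block $j$ is found at time $S_j$, with $S_0=0$, the confirmation time in blocks and in time units is
$$N_y=\min\{j\ge1: y+cS_j-j<0\},\qquad T_y=S_{N_y}.$$
Since $N_y=\lfloor y+cT_y\rfloor+1$, the variable $N_y$ determines $T_y$ to within $1/c$. We work with $N_y$.

Let $L\ge4$, and let $(E_j)$ be independent unit exponentials. Epoch $k$ consists of the blocks $(k-1)L<j\le kL$, and for these $S_j-S_{j-1}=D_{k-1}E_j$. At the end of the epoch, the difficulty $D_{k-1}$ is multiplied by $L$ and divided by the measured duration of the epoch. The measurement omits the first $r\in\{0,1\}$ intervals, and Bitcoin's implementation has $r=1$. Thus
$$D_k=L\Big/\sum_{j=(k-1)L+r+1}^{kL}E_j. \tag{2.1}$$
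These variables are i.i.d. with mean $m=L/(L-r-1)$.

We use two initial conditions. Under a *fresh start*, $D_0=1$, so the first epoch follows the ordinary CL model. In *steady state*, (2.1) holds for all $k\in\mathbb Z$.

The capacity is $1/m$. Define the spare capacity $\delta=1/c-m$ and the *lead* $W_j=mj-S_j$ of the chain over its mean schedule. Then
$$\{N_y>j\}=\Big\{\max_{0\le i\le j}(\delta i+W_i)\le y/c\Big\}. \tag{2.2}$$
Put $\kappa=3+r$ and $P_k(i)=\sum_{l=1}^i(1-E_{(k-1)L+l})$.

**Proposition 2.1 (Decomposition of the lead).** *Let*
$$\eta_k=D_{k-1}P_k(L)-L(D_k-m),\qquad F_k(i)=(L-i)(D_k-m)+D_kP_{k+1}(i).$$
*For $k\ge0$ and $0\le i\le L$,*
$$W_{kL+i}=F_k(i)-F_0(0)+\sum_{l=1}^k\eta_l. \tag{2.3}$$
*The $\eta_k$ are martingale differences, and for $k\ge2$,*
$$\frac{\mathbb E[\eta_k^2]}{L}=v:=\frac{\kappa m^2}{L-r-2}.$$

**Proposition 2.2 (Heavy traffic for fixed epoch length).** *Fix $L$ and assume a fresh start. If $\delta\downarrow0$ and $\delta y/c\to x\in(0,\infty)$, then $\delta^2N_y$ converges in distribution to the IG law with mean $x$ and shape $x^2/v$.*

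Poisson blocks give the same statement with $v=1$. For Bitcoin, $v\approx1/502$.

**Remark 2.3 (The variance constant).** For $r=0$, the variance per epoch is $Lv\approx3$. Rosenfeld (2017) reports about 11 in these units. His covariance should read $-L/(L-1)^2$ in place of $-L/(L+1)^2$, and with that correction the two calculations agree.

## 3 Limiting results for long epochs

The IG laws with variances 1 and $v$ describe opposite ends of the heavy-traffic range. To see what lies between them, we let $L$ grow. Write
$$\theta=\delta\sqrt L,\qquad z=\frac{y}{c\sqrt L},\qquad \sigma^2=\frac{\kappa}{L},$$
and let $\bar\Phi$ be the standard normal tail.

Let $\beta$ and $B$ be independent standard BMs, with $\beta$ two-sided. Set $\xi_k=\beta(k)-\beta(k-1)$, except that $\xi_0=0$ under a fresh start. For integer $k$ and $s\in[0,1]$, define
$$G(k+s)=(1-s)\xi_k+\beta(k+s)-\beta(k). \tag{3.1}$$
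Equivalently, $G$ interpolates the independent values $\xi_k$ linearly and adds an independent Brownian bridge on each unit interval.

**Theorem 3.1 (Uniform Gaussian approximation).** *Assume a fresh start. There is an absolute constant $C$ such that, for all $y\ge0$, $0<c\le1/m$ and $j\ge L$, with $n=j/L$,*
$$\Big|\mathbb P(N_y>j)-\mathbb P\Big(\sup_{0\le s\le n}\{\theta s+G(s)+\sigma B(s)\}\le z\Big)\Big|\le CL^{-1/21}.$$

The process $G$ expresses that the luck of one epoch is paid back during the next. The term $\sigma B$ collects what the correction misses. We have not optimised the exponent.

**Theorem 3.2 (Confirmation after many epochs).** *Assume a fresh start and $0<c\le1/m$. Let $L\to\infty$, with $c$, $y$ and $n=j/L$ allowed to depend on $L$.*

*(a) If $\theta\to0$ and $n\to\infty$, then, uniformly in $y\ge0$,*
$$\mathbb P(N_y>j)=\mathbb E\exp\Big(-\frac83\int_0^n\bar\Phi\big(z-\theta s-\sigma B(s)\big)\,ds\Big)+o(1). \tag{3.2}$$

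*(b) Let $z\to\infty$ and $h=3/(8\bar\Phi(z))$. If $\theta zh\to a\in[0,\infty)$ and $\sigma z\sqrt h\to\gamma\in[0,\infty)$, then for $t>0$,*
$$\mathbb P(N_y>tLh)\to\mathbb E\exp\Big(-\int_0^te^{as+\gamma B(s)}ds\Big).$$

*(c) If $n/(L\log L)\to\infty$, then, uniformly in $y\ge0$,*
$$\mathbb P(N_y>j)=\mathbb P\Big(\sup_{0\le s\le n}\{\theta s+\sigma B(s)\}\le z\Big)+o(1).$$

Intuitively, one unusually fast epoch can clear the backlog before the difficulty reacts, and (3.2) gives the rate at which this happens. The limit in (b) is exponential if $a=\gamma=0$, and Gompertz if $a>0=\gamma$. Part (c) is the IG law with Brownian variance $\kappa/L$.

We turn to the steady state, with $\delta>0$. Let $J$ be uniform on $\{1,\dots,L\}$ and independent of everything else. Let $\bar N$ be the mean number of blocks to confirmation for a transaction sent just after block $J$, which finds the stationary backlog ahead of it. For steady-state $G$ and an independent uniform $U$ on $[0,1]$, define
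$$w(\theta)=\mathbb E\Big[\operatorname*{argmax}_{s\ge0}\{G(U+s)-\theta s\}\Big].$$
The maximiser is a.s. unique, because the process is continuous and Gaussian with non-degenerate increments given $U$ (Kim and Pollard, 1990, Lemma 2.6). Let $\psi$ be the digamma function, so that $\psi'(x)=\sum_{k\ge0}(x+k)^{-2}$.

**Theorem 3.3 (The steady-state mean confirmation time).** *Let $L\to\infty$ and $\delta\downarrow0$.*

*(a) If $\theta\to\infty$, then $\bar N\sim1/(2\delta^2)$.*

*(b) If $\theta\to\theta_0\in(0,\infty)$, then $\bar N/L\to w(\theta_0)$.*

*(c) If $\theta\to0$, then, with $u=\sqrt{2\log\min(1/\theta,L)}$,*
$$\bar N\sim\frac{2L^2}{\kappa u^2}\,\psi'\Big(\frac{2L^{3/2}\delta}{\kappa u}\Big). \tag{3.3}$$

The value in (a) is that of the CL model. Since $\psi'(x)\sim1/x$ at infinity and $\psi'(x)\sim1/x^2$ at zero, (3.3) contains two further regimes.

| Spare capacity | Asymptotics of $\bar N$ |
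|---|---|
| $L^{-1/2}\ll\delta\ll1$ | $1/(2\delta^2)$ |
| $L^{-3/2}\sqrt{\log L}\ll\delta\ll L^{-1/2}$ | $\sqrt L\big/\big(\delta\sqrt{2\log(1/\theta)}\big)$ |
| $\delta\ll L^{-3/2}\sqrt{\log L}$ | $\kappa/(2L\delta^2)$ |

At equal spare capacity, retargeting thus shortens the mean by an unbounded factor when $\theta\to0$. Its first effect is in the opposite direction.

**Proposition 3.4 (Onset of the retargeting effect).** *As $\theta\to\infty$,*
$$2\theta^2w(\theta)=1+3\theta^{-2}+o(\theta^{-2}).$$

## 4 Confirmation times for fixed epoch length

### 4.1 Proof of Proposition 2.1 – Decomposition of the lead

Within an epoch,
$$W_{kL+i}-W_{kL}=mi-D_k\big(i-P_{k+1}(i)\big)=F_k(i)-F_k(0).$$
Also $F_k(L)=\eta_{k+1}+F_{k+1}(0)$, so summing gives (2.3). The pair $(P_k(L),D_k-m)$ is centred and independent of earlier epochs. Hence the $\eta_k$ are martingale differences.

By (2.1), $\mathbb E[D_k^2]=m^2(L-r-1)/(L-r-2)$ and $\mathbb E[P_k(L)D_k]=Lm-L-rm=m$. For $k\ge2$ we obtain
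$$\mathbb E[\eta_k^2]=L\,\mathbb E[D_k^2]+L^2\operatorname{Var}(D_k)-2Lm^2=Lv.\qquad\square$$

### 4.2 Proof of Proposition 2.2 – The heavy-traffic limit

The sequence $(\eta_k)_{k\ge2}$ is stationary, ergodic and square integrable, so the martingale functional central limit theorem applies (Billingsley, 1999, Section 18). The variables $\max_i|F_k(i)|$, $k\ge1$, are identically distributed and square integrable. Their maximum over $k\le n$ is therefore $o(\sqrt n)$ in probability.

It follows that $\delta W_{\lfloor t/\delta^2\rfloor}$ converges to $\sqrt vB(t)$ as a process. By (2.2), $\mathbb P(\delta^2N_y>t)\to\mathbb P(\sup_{s\le t}\{s+\sqrt vB(s)\}\le x)$, which is the stated IG tail. $\square$

## 5 Confirmation times for long epochs

Throughout, $L$ is large, $C$ is a constant that may change between lines, and $d_W$ is the Wasserstein-1 distance. We put $X=G-G(0)+\sigma B$. We often use that
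$$\bar\Phi(x-t/x)/\bar\Phi(x)\to e^t\quad\text{as }x\to\infty,\text{ locally uniformly in }t. \tag{5.1}$$

### 5.1 Proof overview

The proofs rest on four lemmas. The first removes the dependence between the two parts of (2.3).

**Lemma 5.1 (Comparison of maxima).** *Under either initial condition, for $\theta\ge0$ and integers $n\ge1$ and $0\le j_0\le j_1\le nL$,*
$$d_W\Big(\max_{j_0\le j\le j_1}\Big\{\frac{\theta j}{L}+\frac{W_j}{\sqrt L}\Big\},\ \sup_{j_0/L\le s\le j_1/L}\{\theta s+X(s)\}\Big)\le CL^{-1/5}\sqrt{1+n/L}.$$
*Moreover,*
$$\mathbb E\max_{0\le j\le nL}\big|W_j/\sqrt L\big|^8+\mathbb E\sup_{0\le s\le n}|X(s)|^8\le C(n+n^4/L^4). \tag{5.2}$$

The next two describe the extremes of $G$. Let $V_k=\sup_{|s-k|\le1/2}G(s)$.

**Lemma 5.2 (Unusually fast epochs).** *In steady state, as $x\to\infty$,*
$$\mathbb P(V_0>x)\sim\tfrac83\bar\Phi(x),\qquad \mathbb P(V_0>x,V_l>x)=o(\bar\Phi(x))\quad(l=1,2).$$
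*For $x\ge1$, $t\ge0$ and $\vartheta>0$,*
$$\mathbb P\Big(\sup_{s\ge0}\{G(s)-\vartheta s\}>x+t\Big)\le C\bar\Phi(x)e^{-xt}\Big(1+\frac1{x\vartheta}\Big). \tag{5.3}$$

**Lemma 5.3 (Slowly varying barriers).** *Consider a sequence of continuous functions $b$ on $[0,n]$ and numbers $\omega>0$, with $n\to\infty$ and $\omega\to0$. Suppose that $|b(s)-b(s')|\le\omega$ whenever $|s-s'|\le1$, and that*
$$\int_0^n\bar\Phi(b(s)-1)\,\mathbf 1\{b(s)>\omega^{-1/2}\}\,ds\to0. \tag{5.4}$$
*Then, under either initial condition,*
$$\mathbb P(G\le b\text{ on }[0,n])-\exp\Big(-\frac83\int_0^n\bar\Phi(b(s))\,ds\Big)\to0.$$

The last lemma expresses $\bar N$ through the scaled mean backlog
$$f_L(\theta)=\mathbb E\max_{i\ge0}\Big\{\frac{W_{J-i}-W_J}{\sqrt L}-\frac{\theta i}{L}\Big\}.$$

**Lemma 5.4 (From backlog to confirmation time).** *In steady state, $f_L$ is finite, convex and differentiable on $(0,\infty)$, and $\bar N=1-Lf_L'(\theta)$. Furthermore,*
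$$\Big|f_L(\theta)-\mathbb E\sup_{s\ge0}\{G(1-J/L+s)+\sigma B(s)-\theta s\}\Big|\le CL^{-1/10}(1+\sigma^2/\theta). \tag{5.5}$$

We now deduce the first two theorems. Theorem 3.3 is proved in Section 5.6.

*Proof of Theorems 3.1 and 3.2(c).* Put
$$\Xi'=\max_{0\le i\le j}\frac{\delta i+W_i}{\sqrt L},\qquad \Xi=\sup_{s\le n}\{\theta s+X(s)\},\qquad \Xi^0=\sup_{s\le n}\{\theta s+\sigma B(s)\}.$$
By (2.2), $\mathbb P(N_y>j)=\mathbb P(\Xi'\le z)$. For any random variables $A',A$ and $\varepsilon>0$,
$$\sup_z|\mathbb P(A'\le z)-\mathbb P(A\le z)|\le\frac{d_W(A',A)}{\varepsilon}+\sup_z\mathbb P(|A-z|\le\varepsilon). \tag{5.6}$$
For $\vartheta\ge0$, the density of $\sup_{s\le1}\{\vartheta s+B(s)\}$ at $x>0$ is
$$\sqrt{2/\pi}\,e^{-(x-\vartheta)^2/2}-2\vartheta e^{2\vartheta x}\bar\Phi(x+\vartheta)\le1. \tag{5.7}$$

Suppose first that $n\le L^{6/5}$, and take $\varepsilon=L^{-1/20}$. Lemma 5.1 gives $d_W(\Xi',\Xi)\le C\varepsilon^2$. To bound the last term of (5.6), split the supremum at $s=1$. On $[0,1]$, $X$ is a BM with variance $1+\sigma^2$, so this part contributes at most $2\varepsilon$.

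On $[1,n]$, restricting $s$ to multiples of $1/L$ changes the supremum by at most $C\sqrt{\log L/L}$ in mean. Also $\operatorname{Var}X(s)\ge3/4$ there. Nazarov's inequality (Chernozhukov et al., 2017) bounds the density of the maximum of $d$ jointly Gaussian variables, with arbitrary means and standard deviations at least $s_0$, by $(\sqrt{2\log d}+2)/s_0$. Here $d\le L^3$, so (5.6) is at most $C\varepsilon\sqrt{\log L}\le CL^{-1/21}$.

For any $n\ge L$ we have $\mathbb E\sup_{s\le n}|G(s)|\le C\sqrt{\log n}$. Hence $\Xi'$ and $\Xi$ are both within Wasserstein distance $C\varrho\,\sigma\sqrt n$ of $\Xi^0$, where
$$\varrho=L^{-1/5}+\sqrt{L\log n/n}.$$
By (5.7), $\Xi^0$ has density at most $1/(\sigma\sqrt n)$. By (5.6), the three distribution functions differ by at most $C\sqrt\varrho$. This is at most $CL^{-1/21}$ when $n>L^{6/5}$, and it tends to zero when $n/(L\log L)\to\infty$. $\square$

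*Proof of Theorem 3.2(a) and (b).* Let $z$ depend on $L$ arbitrarily, and put $b(s)=z-\theta s-\sigma B(s)$. Passing to subsequences, we distinguish two cases.

Suppose $n\le L^{6/5}$, and let $\omega=\theta+L^{-1/3}$. The oscillation condition of Lemma 5.3 holds with probability tending to one. A BM with drift $\theta$ has expected occupation density at most $1/\theta$. For small $\omega$, the integral in (5.4) therefore has mean at most
$$\min(n,1/\theta)\,e^{-1/(4\omega)}\le(2/\omega)^4e^{-1/(4\omega)}\to0.$$
The inequality follows by treating $\theta\ge L^{-1/3}$ and $\theta<L^{-1/3}$ separately. Applying Lemma 5.3 conditionally on $B$, and then Theorem 3.1, gives (3.2).

Suppose $n>L^{6/5}$, so that $\sigma\sqrt n\ge n^{1/12}$. Fix $\varepsilon>0$. With probability at least $1-2\varepsilon-o(1)$, we have $|\Xi^0-z|>\varepsilon n^{1/12}$, and $b$ varies by at most $\log n$ on every unit interval. On this event, if $\Xi^0<z$, the integral in (3.2) is at most $n\bar\Phi(\varepsilon n^{1/12})\to0$. If $\Xi^0>z$, then $b\le0$ on an interval of diverging length, and the integral diverges. Letting $\varepsilon\downarrow0$, the expectation in (3.2) is $\mathbb P(\Xi^0\le z)+o(1)$, and part (c) completes the proof of (a).

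In (b), the assumptions imply $h\to\infty$ and $\theta\to0$. Apply (a) with $j=\lfloor tLh\rfloor$, rescale time by $h$, and use (5.1) and bounded convergence. $\square$

### 5.2 Proof of Lemma 5.1 – Comparison of maxima

Write $O_*(a)$ for a variable whose $p$-norm is at most $C_pa$ for each fixed $p$ and all large $L$, uniformly in the epoch.

**Expansion of the feedback.** Let $\zeta_k=r(1-E_{(k-1)L+1})$, $g_k=(P_k(L)-\zeta_k)/\sqrt L$ and $e_k=g_k/\sqrt L+r/L$. Both $g_k$ and $D_k$ are $O_*(1)$, and
$$D_k=(1-e_k)^{-1}=1+e_k+e_k^2+e_k^3D_k.$$
As $Lm=L+r+1+O(1/L)$, it follows that
$$L(D_k-m)=\sqrt Lg_k+g_k^2-1+O_*(L^{-1/2}).$$
In particular $D_k=1+g_k/\sqrt L+O_*(1/L)$. This last relation also holds for $k=0$ under a fresh start, with $g_0=0$. Substituting in the definition of $\eta_k$ gives
$$\eta_k=\zeta_k+g_{k-1}g_k-g_k^2+1+O_*(L^{-1/2}). \tag{5.8}$$
Thus $\eta_k=O_*(1)$, while $\max_i|F_k(i)|=O_*(\sqrt L)$. Summing eighth moments over the $F_k$, and applying Burkholder's inequality to the $\eta_k$, proves (5.2) for $W$. The same argument applies to $X$.

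**Gaussian coupling.** A centred, unit-variance random walk with an exponential moment can be coupled to a BM so that their maximal distance over $d$ steps exceeds $C\log d+x$ with probability at most $Ce^{-x/C}$ (Komlós et al., 1976). Apply this independently to the measured intervals of each epoch. We obtain $\beta$, independent of $(\zeta_k)$, such that
$$g_k=\xi_k+O_*(L^{-1/2}\log L),\qquad \max_i\big|F_k(i)-\sqrt LG(k+i/L)\big|=O_*(\log L).$$
Couple the partial sums of $(\zeta_k)$ in the same way to those of $(r\xi_k')$, with standard normals $\xi_k'$ independent of $\beta$. For $k=\lfloor j/L\rfloor$, define $Q_j=\ell_j+q_j$ by
$$\ell_j=\sqrt L\big(G(j/L)-G(0)\big)+r\sum_{l=1}^k\xi_l',\qquad q_j=\sum_{l=1}^k(\xi_{l-1}\xi_l-\xi_l^2+1).$$
The variables $\eta_l-\zeta_l-(\xi_{l-1}\xi_l-\xi_l^2+1)$ are martingale differences, and they are $O_*(L^{-1/2}\log L)$ by (5.8). Doob's inequality for their sums, and fourth moments for the errors in $F_k$, give
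$$\mathbb E\max_{j\le nL}|W_j-Q_j|\le C\big(n^{1/4}+\sqrt{n/L}\big)\log L. \tag{5.9}$$

**Removing the dependence.** Regard $Q$ as a function of a standard Gaussian vector, made up of the $\xi_l$, the $\xi_l'$ and coordinates for the bridges. Each $\ell_i$ is linear and each $q_i$ is a centred quadratic form. For smooth $\phi$ with bounded derivatives, Gaussian integration by parts gives
$$\mathbb E[Q_i\phi(Q)]=\sum_j\mathbb E[K_{ij}\partial_j\phi(Q)],\qquad K_{ij}=\big\langle\nabla\ell_i+\tfrac12\nabla q_i,\ \nabla\ell_j+\nabla q_j\big\rangle. \tag{5.10}$$
Let $\tilde Q$ be independent of $Q$ and distributed as $\big(\sqrt L(G(j/L)-G(0))+\sqrt\kappa B(\lfloor j/L\rfloor)\big)_j$. With $k=\lfloor\min(i,j)/L\rfloor$, its covariance is $\Sigma_{ij}=\langle\nabla\ell_i,\nabla\ell_j\rangle+3k$.

Put $\xi^*=\max_{0\le l\le n}|\xi_l|$. The gradient $\nabla q_j$ has only $\xi$-coordinates, each bounded by $4\xi^*$. The $\xi$-coordinates of $\nabla\ell_i$ have absolute sum at most $2\sqrt L$. The mixed terms in $K_{ij}$ are therefore at most $C\sqrt L\xi^*$ in absolute value. Moreover,
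$$\tfrac12\langle\nabla q_i,\nabla q_j\rangle-3k=\tfrac12\sum_{1\le l<k}\big((\xi_{l-1}-2\xi_l+\xi_{l+1})^2-6\big)+O\big(1+(\xi^*)^2\big).$$
For $l\ge2$ the summands are centred, and they are independent within each residue class modulo 3. Doob's inequality now yields
$$\Delta:=\mathbb E\max_{i,j}|K_{ij}-\Sigma_{ij}|\le C\big(\sqrt{L\log(2n)}+\sqrt n\big).$$

Take a 1-Lipschitz function and convolve it with a centred normal density of variance $\lambda^{-2}$. The result $\chi$ is within $1/\lambda$ of the original and satisfies $|\chi'|\le1$ and $|\chi''|\le\lambda$. Define
$$\phi(x)=\chi\Big(\lambda^{-1}\log\sum_{j=j_0}^{j_1}e^{\lambda(\delta j+x_j)}\Big).$$
The argument of $\chi$ is within $\lambda^{-1}\log(nL+1)$ of $\max_j(\delta j+x_j)$, and $\sum_{i,j}|\partial_{ij}\phi|\le3\lambda$. By (5.10) and its analogue for $\tilde Q$,
$$\frac d{dt}\mathbb E\,\phi\big(\sqrt tQ+\sqrt{1-t}\,\tilde Q\big)=\frac12\sum_{i,j}\mathbb E\Big[(K_{ij}-\Sigma_{ij})\,\partial_{ij}\phi\big(\sqrt tQ+\sqrt{1-t}\,\tilde Q\big)\Big].$$
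This is at most $3\lambda\Delta/2$ in absolute value. Integrating over $t$ and optimising $\lambda$, we find
$$d_W\Big(\max_j(\delta j+Q_j),\max_j(\delta j+\tilde Q_j)\Big)\le C(L+n)^{1/4}\log(L+n). \tag{5.11}$$

Finally, replace $\tilde Q_j$ by $\sqrt LX(j/L)$, and the grid by the interval. Rounding $s$ upwards does not decrease $\theta s$, so the Brownian modulus of continuity bounds the mean error by $C\sqrt{\log(nL)}$. This error, (5.9) and (5.11) are each at most $CL^{-1/5}\sqrt{L+n}$. Dividing by $\sqrt L$ proves the lemma. $\square$

### 5.3 Proof of Lemma 5.2 – Unusually fast epochs

By the Borell–TIS inequality (Adler and Taylor, 2007), the supremum of a bounded centred Gaussian process with variance at most $s_0^2$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2s_0^2)}$. At distance at least $1/4$ from the integers, $G$ has variance at most $13/16$. We may therefore restrict $V_k$ to $|s-k|\le1/4$ at a cost of $o(\bar\Phi(x))$.

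On $[-1,1]$, the process $H(s)=G(s)-(1-|s|)\xi_0$ is a two-sided BM independent of $\xi_0$. Extend it to $\mathbb R$. The restricted supremum exceeds $x$ exactly when $\xi_0>x-A_x/x$, where
$$A_x=x\sup_{|s|\le1/4}\frac{H(s)-x|s|}{1-|s|}\overset d=\sup_{|t|\le x^2/4}\frac{H(t)-|t|}{1-|t|/x^2}.$$
The last expression converges a.s. to $A=\sup_t\{H(t)-|t|\}$ and lies in $[0,4A/3]$. The variable $A$ is the maximum of two independent exponentials of rate 2.

The normal hazard rate is at most $x+1/x$ on $(-\infty,x]$. For $x\ge2$, the ratio $\bar\Phi(x-A_x/x)/\bar\Phi(x)$ is thus dominated by $e^{5A/3}$, which is integrable. By (5.1),
$$\mathbb P(V_0>x)/\bar\Phi(x)\to\mathbb E[e^A]=8/3.$$

A joint exceedance of the restricted suprema forces $G(s)+G(s')>2x$ for some $|s|\le1/4$ and $|s'-l|\le1/4$. On this compact set,
$$\operatorname{Var}(G(s)+G(s'))\le4-\operatorname{Var}(G(s)-G(s'))$$
is bounded away from 4. Borell–TIS gives a probability $o(\bar\Phi(x))$.

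For (5.3), a union bound over unit intervals gives $C\sum_{k\ge0}\bar\Phi(x+t+\vartheta k)$. Now use $\bar\Phi(x+a)\le\bar\Phi(x)e^{-xa}$ for $a\ge0$, and sum. $\square$

### 5.4 Proof of Lemma 5.3 – Slowly varying barriers

If $\min b$ is bounded above along a subsequence, then $b$ is bounded above on an interval of diverging length. The integral diverges. The probability tends to zero as well, because the values $G(k)=\xi_k$ are independent. We may therefore assume $\min b\to\infty$.

The intervals $[k-\frac12,k+\frac12]$ with $2\le k\le n-\frac12$ cover $[0,n]$ apart from two pieces of bounded length. These pieces contribute $o(1)$ to both terms. Up to $o(1)$, the probability thus lies between the two values $\mathbb P(V_k\le b(k)\pm\omega\text{ for all such }k)$.

Fix a sign. Let $p_k$ be the probability of the exceedance $\{V_k>b(k)\pm\omega\}$, let $p_{kl}$ be that of a joint exceedance, and put $\lambda=\sum_kp_k$. The variable $V_k$ is independent of $(V_l)_{|l-k|\ge3}$. By Arratia et al. (1989, Theorem 1), the probability of no exceedance differs from $e^{-\lambda}$ by at most
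$$\lambda^{-1}\Big(\sum_{|k-l|\le2}p_kp_l+\sum_{0<|k-l|\le2}p_{kl}\Big).$$
By Lemma 5.2, $\max_kp_k\to0$ and $p_{kl}=o(p_k+p_l)$ uniformly, so this bound tends to zero.

The same lemma places $\lambda$ between the two quantities $(\frac83+o(1))\int\bar\Phi(b\pm2\omega)$. Where $b\le\omega^{-1/2}$, the shift by $2\omega$ changes the integrand by a factor $1+o(1)$, by (5.1). The rest is negligible by (5.4). Hence $\lambda=(\frac83+o(1))\int_0^n\bar\Phi(b)+o(1)$, which proves the claim. $\square$

### 5.5 Proof of Lemma 5.4 – From backlog to confirmation time

**Truncation.** For an integer $n\ge1$, split the range $i>nL$ into dyadic pieces. Apply (5.2) and the inequality $(x-a)^+\le x^8/a^7$ to each piece. This shows that $f_L$ is finite, and that restricting its maximum to $i\le nL$ changes it by at most
$$C(n+n^4/L^4)/(\theta n)^7. \tag{5.12}$$
The same bound holds with $X$ in place of $W/\sqrt L$.

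Put $\Lambda=1+1/(L\theta)$ and $n=\lceil L^{6/5}\Lambda^2\rceil$. Then $\theta n\ge L^{1/5}\Lambda$, so (5.12) is at most $C\Lambda L^{-1/5}$. Condition on $J$, shift time by $n$ epochs, and apply Lemma 5.1 on $[J,J+nL]$. This costs $C\Lambda L^{-1/10}$. The subtracted endpoint values are centred, so they do not affect the means. Reversing time gives (5.5), since the law of $G$ is invariant under integer shifts and under $s\mapsto1-s$.

**The derivative.** The backlog after block $j$ satisfies $Y_j=(Y_{j-1}+c(S_j-S_{j-1})-1)^+$. Its stationary solution is
$$Y_j=c\max_{i\ge0}\{W_{j-i}-W_j-\delta i\}.$$
For $j=J$, the maximiser $I$ is a.s. unique and equals $\min\{i\ge0:Y_{J-i}=0\}$. The maximum defining $f_L$ is convex in $\theta$, with derivative $-I/L$ almost surely. Monotone convergence of the difference quotients gives $f_L'(\theta)=-\mathbb E[I]/L$.

The sequence $(Y_{J+i})_{i\in\mathbb Z}$ is stationary. The tagged transaction waits more than $i$ blocks with probability
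$$\mathbb P(Y_{J+1},\dots,Y_{J+i}>0)=\mathbb P(Y_{J-i+1},\dots,Y_J>0)=\mathbb P(I\ge i).$$
Summing over $i\ge0$ gives $\bar N=1+\mathbb E[I]$. $\square$

### 5.6 Proof of Theorem 3.3 – The mean confirmation time

If convex functions converge pointwise on an open interval to a differentiable function, their derivatives converge too. By Lemma 5.4, it suffices to find the limit of a normalised version of $\alpha\mapsto f_L(\alpha\theta)$, for $\alpha>0$, and to differentiate at $\alpha=1$.

**Part (a).** Fix $\varepsilon\in(0,\alpha)$. By (5.12), restricting to $i\le L$ costs $O(\theta^{-7})$. At most two difficulties are then involved. Outside an event of probability $O(\theta^{-8})$, both are within $\varepsilon\delta$ of 1. In that case $W_{J-i}-W_J-\alpha\delta i$ lies between the random walks with steps
$$(1\pm\varepsilon\delta)E_{J-i+1}-m-\alpha\delta.$$
Since $m-1=o(\delta)$, these steps have mean $-(\alpha\mp\varepsilon+o(1))\delta$ and variance $1+o(1)$. The all-time maxima of the walks are D/M/1 waiting times, with means asymptotic to $1/(2(\alpha\mp\varepsilon)\delta)$ (Asmussen, 2003, Section X.7).

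After division by $\sqrt L$, truncating these walks at $L$ also costs $O(\theta^{-7})$, by the same dyadic argument. The truncated maxima have bounded second moments, so the exceptional event costs $O(\theta^{-4})$ by Cauchy–Schwarz. Letting $\varepsilon\downarrow0$ gives $\theta f_L(\alpha\theta)\to1/(2\alpha)$. Hence $\bar N\sim L/(2\theta^2)=1/(2\delta^2)$.

**Part (b).** For a phase $p\in[0,1]$, let $f(p,\theta)=\mathbb E\sup_{s\ge0}\{G(p+s)-\theta s\}$. This is continuous, by (5.3) and dominated convergence. Adding $\sigma B(s)$ inside the supremum gives a mean of at least $f(p,\theta)$, by Jensen's inequality, and at most $f(p,\theta-\varepsilon)+\sigma^2/(2\varepsilon)$. By (5.5), $f_L(\theta)\to\mathbb Ef(U,\theta)$ for each fixed $\theta>0$, and by convexity the convergence is locally uniform. Since the maximiser is unique, the limit has derivative $-w(\theta)$.

**Part (c).** Put
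$$M_\alpha=\sup_{s\ge0}\{G(s)+\sigma B(s)-\alpha\theta s\},\qquad \mu=\frac{\theta}{u\sigma^2}.$$
Restricting this supremum to $s\ge1$ lowers its mean by exactly $\alpha\theta$. The phase in (5.5) therefore changes the mean by at most $\alpha\theta$. As $u\theta\to0$ and $u^2\le2\log L$,
$$f_L(\alpha\theta)=\mathbb E[M_\alpha]+o(1/u+\sigma^2/\theta). \tag{5.13}$$
We must show that $-u\theta f_L'(\theta)\sim2\mu\psi'(2\mu)$, which is (3.3). Passing to subsequences, assume $\mu\to\mu_0\in[0,\infty]$.

In each case below we choose $h\to\infty$ with $\sqrt{2\log h}\sim u$, and define $u_*$ by $\frac83h\bar\Phi(u_*)=1$. Then $u_*\sim u$. By convergence of moments for normal maxima (Pickands, 1968),
$$u\Big(\max_{1\le k\le h}\xi_k-u_*\Big)\quad\text{has bounded second moment.} \tag{5.14}$$

*The case $\mu_0>0$.* Eventually $\theta\ge1/L$, so $u=\sqrt{2\log(1/\theta)}$. Take $h=1/(u\theta)$ and $\gamma=\mu_0^{-1/2}$. Fix $x\in\mathbb R$ and $t_0>0$. Conditionally on $B$, apply Lemma 5.3 on $[0,t_0h]$ with
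$$b(s)=u_*+x/u+\alpha\theta s-\sigma B(s),\qquad\omega=\alpha\theta+L^{-1/3}.$$
With probability tending to one the oscillation condition holds, and the integrand of (5.4) vanishes because $u^2\omega\to0$. Since $u^2\sigma^2h=1/\mu$, Brownian scaling and (5.1) give
$$\mathbb P(G\le b\text{ on }[0,t_0h])\to\mathbb E\exp\Big(-e^{-x}\int_0^{t_0}e^{\gamma B(t)-\alpha t}dt\Big). \tag{5.15}$$

For $t_0\ge0$, splitting the drift into three equal parts gives
$$u\Big(\sup_{s\ge t_0h}\{G(s)+\sigma B(s)-\alpha\theta s\}-u_*\Big)\le R_1+R_2-\alpha t_0/3,$$
where
$$R_1=u\sup_{s\ge0}\{\sigma B(s)-\alpha\theta s/3\},\qquad R_2=u\Big(\sup_{s\ge0}\{G(s)-\alpha\theta s/3\}-u_*\Big).$$
The variable $R_1$ is exponential with mean $3/(2\alpha\mu)$. By (5.3), $\mathbb P(R_2>t)\le C_\alpha e^{-t/2}$. We may therefore let $t_0\to\infty$ in (5.15). So $u(M_\alpha-u_*)$ converges in distribution to
$$\log\int_0^\infty e^{\gamma B(t)-\alpha t}dt$$
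plus an independent standard Gumbel variable.

The bound with $t_0=0$ shows that the positive parts are uniformly integrable. So are the negative parts, by (5.14) and
$$M_\alpha\ge\max_{1\le k\le h}\xi_k-\sigma\sup_{s\le h}|B(s)|-\alpha/u.$$
Hence the means converge.

For $\gamma>0$, the integral has the law of $2/(\gamma^2\Gamma)$, where $\Gamma$ is gamma with shape $2\alpha/\gamma^2$ and rate 1 (Dufresne, 1990). For $\gamma=0$ it equals $1/\alpha$. By (5.13), up to a constant independent of $\alpha$,
$$u\big(f_L(\alpha\theta)-u_*\big)\to\begin{cases}-\psi(2\mu_0\alpha),&\mu_0<\infty,\\-\log\alpha,&\mu_0=\infty.\end{cases}$$
Thus $-u\theta f_L'(\theta)$ tends to $2\mu_0\psi'(2\mu_0)$ or to 1, respectively, as required.

*The case $\mu_0=0$.* Now $\theta=o(\sqrt{\log L}/L)$, so $u\sim\sqrt{2\log L}$. Take $h=(\sigma u)^{-2}$ and put $\varsigma=\sigma^2/\theta=1/(\mu u)$. For $\varepsilon\in(0,\alpha)$, splitting the drift and integrating (5.3) gives
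$$\mathbb E[M_\alpha]\le\frac{\varsigma}{2(\alpha-\varepsilon)}+u_*+\frac{1+\log(C_\varepsilon/\mu)}{u_*}.$$
The last term is $o(\varsigma)$.

For a lower bound, condition on $B$ and choose an interval of length $h$ on which the minimum of $\sigma B(s)-\alpha\theta s$ is largest. It contains at least $\lfloor h\rfloor$ integers. By (5.14) and Brownian scaling,
$$\mathbb E[M_\alpha]\ge u_*-\frac Cu+\varsigma\,\mathbb E\sup_{t\ge0}\ \min_{t\le s\le t+\mu^2}\{B(s)-\alpha s\}.$$
As $\mu\downarrow0$, the last expectation increases to $1/(2\alpha)$. With (5.13), the two bounds give $(f_L(\alpha\theta)-u_*)/\varsigma\to1/(2\alpha)$. Therefore $-u\theta f_L'(\theta)\sim1/(2\mu)\sim2\mu\psi'(2\mu)$. $\square$

## 6 Numerical results

We evaluate the formulas at $L=2016$ and $r=1$. The values are illustrations: we have not compared them with simulations or data, and the rate in Theorem 3.1 is too weak to certify them at this $L$.

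Gündlach et al. (2024) select a fee that meets a deadline with probability 0.95. Bound the supremum in Theorem 3.1 from below by its endpoint, whose variance is at most $1+\sigma^2n$. This shows that a deadline of $j\ge L$ blocks is met with probability at least $0.95-CL^{-1/21}$ whenever
$$y/c\le\delta j-1.645\sqrt{L+\kappa j/L}.$$
The same argument in the Brownian model gives the safety margin $1.645\sqrt j$. The two margins, in blocks, compare as follows.

| Deadline | 2 weeks | 4 weeks | 12 weeks | 52 weeks |
|---|---|---|---|---|
| Poisson blocks | 74 | 104 | 181 | 377 |
| Retargeting | 74 | 74 | 74 | 76 |

The first transition, $\theta=1$, lies at $c\approx0.977$. The highest load in the validation study of Gündlach et al. (2024) is $c=0.89$, or $\theta\approx5.5$, so their data lie on the CL side of it. There the correction term of Proposition 3.4 adds about 10% to the steady-state mean. The second transition lies near $\delta=10^{-4}$, where changes in hash rate and demand would dominate in practice.

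## 7 Conclusion

We studied the CL model of Bitcoin confirmation times with difficulty retargeting. Firstly, for long epochs, we replaced its Brownian approximation by a Gaussian process that is accurate uniformly over backlogs, loads up to capacity and deadlines of at least one epoch. Secondly, we showed that Gompertz laws and exponential Brownian functionals lie between two IG regimes with very different variances. Thirdly, we determined the asymptotics of the steady-state mean across the heavy-traffic range.

All results assume a constant hash rate, a constant inflow and uncapped corrections. A natural next step is the batch-service queue with retargeting. The long-run block variance is of order $1/L$, so transaction noise should compete with it when the number of transactions per block is comparable to $L$, as it is in Bitcoin.

## Appendix A Proof of Proposition 3.4

The process $\tilde\beta(s)=\beta(U+s)-\beta(U)$ is a BM independent of $(U,\xi_0)$. By (3.1),
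$$G(U+s)-G(U)=\tilde\beta(s)-\int_U^{U+s}\xi_{\lfloor t\rfloor}\,dt.$$
Let $\tau^*$ be the maximiser defining $w(\theta)$, and let $\tau(\vartheta)$ maximise $\tilde\beta(s)-\vartheta s$. The variable $\vartheta^2\tau(\vartheta)$ has a fixed law, with mean $1/2$ and an exponential tail. A union bound over epochs gives $\mathbb P(\tau^*>t)\le Ce^{-\theta^2t^2/C}$ for $t,\theta\ge1$.

Put $\varepsilon=\theta^{-7/4}$, and consider the event
$$|\xi_0|,|\xi_1|\le\sqrt\theta,\qquad\tau^*\le1,\qquad\tau(\theta/2)\le\varepsilon.$$
Its complement has probability smaller than every power of $1/\theta$. By Cauchy–Schwarz, it contributes $O(\theta^{-5})$ to the means of $\tau^*$ and $\tau(\theta/2)$.

Adding a non-decreasing function cannot move a unique maximiser to the left. On the event, for $\theta\ge4$, both $\tau^*$ and $\tau(\theta+\xi_0)$ therefore lie between $\tau(\theta+\sqrt\theta)$ and $\tau(\theta-\sqrt\theta)\le\varepsilon$. They coincide if $U\le1-\varepsilon$, because the two processes then have the same increments on $[0,\varepsilon]$. Hence
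$$\Big|w(\theta)-\mathbb E\Big[\frac{\mathbf 1\{|\xi_0|\le\sqrt\theta\}}{2(\theta+\xi_0)^2}\Big]\Big|\le\varepsilon\,\mathbb E\big[\tau(\theta-\sqrt\theta)-\tau(\theta+\sqrt\theta)\big]+O(\theta^{-5})=O(\theta^{-17/4}).$$
By Taylor expansion, the expectation on the left equals $\frac12\theta^{-2}(1+3\theta^{-2})+O(\theta^{-6})$. $\square$
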